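# Optimal Depth of Deep Neural Networks with Rectified Power Units for Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Li and Yu [arXiv:1911.05467] showed that a Chebyshev expansion of degree $N$ is represented exactly by a network of rectified quadratic units with $O(N)$ weights and about $\log_2N$ hidden layers. This depth is necessary for exact representation, but applications ask only for an accuracy $\varepsilon$. In this paper we determine the depth needed at every accuracy, up to an additive constant. For the activation $\max(0,x)^s$, in $d$ variables and with any budget of $W\ge CN^d$ weights, it is
$$\log_s\min\{N,\ q/\log q\}+O(1),\qquad q=3+\frac{\log(1/\varepsilon)}{\log W}.$$
Consequently, analytic functions can be approximated within $e^{-n}$ using $O(n^d)$ weights and $\log_sn-2\log_s\log n+O(1)$ hidden layers. Even for the Gauss function, no network of polynomial size saves more than a bounded number of further layers. For univariate analytic functions, we attain the optimal depth with networks that amplify rounding errors only by a power of $n$.

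**Keywords:** Deep neural networks, rectified power units, Chebyshev polynomials, spectral accuracy, optimal depth, stability

**MSC Classification:** 41A25, 65D15, 68T07

## 1 Introduction

The cost of a deep neural network is measured by its number of weights, which governs the total work, and by its depth, which governs the number of sequential steps. One hidden layer suffices for universal approximation [2], but fast convergence requires depth. For the rectified linear unit (ReLU), a fixed depth allows only algebraic rates for smooth nonlinear functions [3–7]. Growing depth gives exponential rates for analytic functions [8, 9]. A recent study of the trade-off between width and depth in this setting is [10].

Far fewer layers are needed with the rectified power unit (RePU)
$$\sigma_s(x)=\max(0,x)^s,\qquad s\ge2\text{ an integer},$$
because RePU networks multiply exactly. Mhaskar [11] and Li, Tang and Yu [12, 13] used this to convert polynomials into networks of logarithmic depth. Tang, Li and Yu then replaced monomials by a hierarchical Chebyshev basis and obtained better conditioned networks, called ChebNets. Write $Q_N^d$ for the real polynomials of degree at most $N$ in each of $d$ variables.

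**Theorem 1 ([1]).** *Every $p\in Q_N^d$ is the output of a $\sigma_2$ network with $O(N^d)$ nonzero weights and $d\lfloor\log_2N\rfloor+d$ hidden layers. A $\sigma_2$ network whose output is the Chebyshev polynomial $T_{2^m}$ has at least $m$ hidden layers.*

For an analytic function this gives *spectral accuracy*: error $e^{-n}$ with $O(n^d)$ weights and depth $O(\log n)$. See also [9]. He, Mao and Xu [14] represent polynomials of degree $s^L$ with $L$ hidden layers, which gives depth $\log_sn+O(1)$. Hu and Xu [15] determine optimal depths for the exact representation of piecewise polynomials, with unrestricted width and with powers as large as the degree.

The lower bound in Theorem 1 compares degrees, so it does not apply once an error is allowed. It leaves open how deep a network must be to reach spectral accuracy.

In this paper we answer this question. Let $I=[-1,1]$, and let $\|\cdot\|$ be the uniform norm on $I^d$. Let $L^*(N,\varepsilon,W)$ be the least $L$ such that every $p\in Q_N^d$ with $\|p\|\le1$ is approximated within $\varepsilon$ by a $\sigma_s$ network with at most $L$ hidden layers and at most $W$ nonzero weights.

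**Theorem 2.** *There is a constant $C=C(s,d)$ such that, for all $N\ge2$, $0<\varepsilon<1$ and $W\ge CN^d$,*
$$\Big|L^*(N,\varepsilon,W)-\log_s\min\Big\{N,\frac q{\log q}\Big\}\Big|\le C,\qquad q=3+\frac{\log(1/\varepsilon)}{\log W}.\tag{1.1}$$

The theorem and its proof have three consequences.

1. At polynomial size, the depth $\log_sN-O(1)$ of an exact representation is needed precisely when $\log(1/\varepsilon)\gtrsim N\log^2N$.
2. Spectral accuracy is reached, with the same order of size as a ChebNet, at depth $L^\circ(n)+O(1)$, where
$$L^\circ(n)=\log_sn-2\log_s\log n.$$
In other words, $L$ layers give error $\exp(-cL^2s^L)$, where polynomial emulation gives $\exp(-cs^L)$. We also characterize the univariate Gevrey functions for which this depth is optimal. They include both test functions of [1].
3. For univariate analytic functions, optimal depth, linear size and polynomial amplification of rounding errors hold simultaneously.

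Our lower bound follows the method of counting polynomial pieces from [3–7]. The main work is to match it. An ordinary piecewise polynomial on polynomially many cells saves one of the two terms $\log_s\log n$, at the price of a larger size. The second term requires $n^{c\log n}$ cells. The network must find the right cell without delaying the growth of the degree, and it must use only $O(n)$ weights when $d=1$.

We use several known devices: multiplicative range reduction from computer arithmetic [16], digit extraction by networks [17], shifted copies to cover transition regions [18, 19], and baby-step giant-step evaluation [20, 21].

Section 2 proves Theorem 2. Section 3 treats individual smooth functions, and Section 4 treats stability. Section 5 concludes. One algebraic lemma is proved in the appendix.

## 2 Construction of networks of optimal depth

We begin with notation. A network $\Phi$ of depth $L\ge1$ computes
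$$\mathbf x_0=\mathbf x,\qquad \mathbf x_l=\sigma_s(A_l\mathbf x_{l-1}+b_l)\quad(1\le l\le L),\qquad \Phi(\mathbf x)=A_{L+1}\mathbf x_L+b_{L+1}.$$
Its weights are the entries of all $A_l$ and $b_l$. A node with no nonzero incoming weight or bias can be ignored, so a network with $W$ nonzero weights has at most $W$ nodes. Constants $c,C$, and those implied by $O(\cdot)$, depend only on $s$ and $d$ unless stated otherwise. Logarithms without a base are natural.

The ramp
$$\rho(t)=\frac1{s!}\sum_{i=0}^s(-1)^i\binom si\sigma_s(st-i)$$
is the distribution function of the mean of $s$ independent uniform variables on $[0,1]$. It is nondecreasing, equals $0$ for $t\le0$, and equals $1$ for $t\ge1$.

We describe networks by *circuits*. A circuit has its inputs at level $0$. A gate at level $l$ acts on gates at level $l-1$ and computes one of the following:

- an affine combination of any number of them;
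- a product of at most $s$ of them, with repetitions allowed;
- the ramp $\rho$ of one of them.

The *size* of a circuit is its number of gates and wires. Carrying a value through one level has size $O(1)$.

**Lemma 1.** *Any linear combination of the last-level gates of a circuit with $L$ levels and size $S$ is computed by a $\sigma_s$ network of depth $L$ with $O(S)$ nonzero weights.*

*Proof.* We have $t^s=\sigma_s(t)+(-1)^s\sigma_s(-t)$ and
$$t_1\cdots t_s=\frac1{s!}\sum_{E\subseteq\{1,\dots,s\}}(-1)^{s-|E|}\Big(\sum_{i\in E}t_i\Big)^s.$$
Setting some $t_i=1$ gives shorter products and the identity map. Thus every gate is a fixed linear combination of $O(1)$ nodes, whose arguments are affine in the inputs of the gate. Substitute these combinations into the next level. Each gate and each wire contributes $O(1)$ weights. ∎

**Lemma 2.** *(a) All powers $y^j$, $0\le j\le s^t$, are computed from $y$ with $t$ levels and size $O(s^t)$.*

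*(b) If all $v^i$, $0\le i\le s^{t_0}$, are given and $t\ge t_0$, then any one power $v^j$ with $j\le s^t$ is computed with $t-t_0$ further levels and two gates per level.*

*Proof.* For real $x\ge0$, each of $\lfloor x\rfloor$ and $\lceil x\rceil$ is a sum of $s$ numbers from $\{\lfloor x/s\rfloor,\lceil x/s\rceil\}$. This gives (a). For (b), keep the exponents $\lfloor j/s^i\rfloor$ and $\lceil j/s^i\rceil$ at the level that lies $i$ steps before the last. ∎

**Lemma 3.** *Let $f\in C^k(I')$ satisfy $|f^{(k)}|\ge\mu\,k!$ on an interval $I'$. If a univariate network $\Phi$ has at most $U\ge1$ nodes and depth $L$ with $s^L<k$, then*
$$\int_{I'}|f-\Phi|\ge\mu\Big(\frac{|I'|}{12(Uk)^L}\Big)^{k+1}.$$

*Proof.* On an interval where the nodes of layer $l-1$ are polynomials, the arguments of layer $l$ have degree at most $s^{l-1}$. Their sign changes split the interval into at most $1+Us^{l-1}\le Uk$ parts. Hence $\Phi$ is a polynomial of degree less than $k$ on a subinterval of length $\lambda=|I'|/(Uk)^L$.

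Let $t=\lambda/(2k)$. For $x$ in the left half of this subinterval, the $k$th forward difference satisfies
$$|\Delta_t^k(f-\Phi)(x)|=|\Delta_t^kf(x)|\ge\mu\,k!\,t^k\ge\mu\,(\lambda/2e)^k.$$
The integral of the left side over that half is at most $2^k\int_{I'}|f-\Phi|$. The claim follows because $4e<12$. ∎

**Theorem 3.** *Let $W\ge N\ge2$, $0<\varepsilon<1$, and let $q$ be as in (1.1). If a network with at most $W$ nodes approximates $T_N(x_1)$ with mean absolute error at most $\varepsilon$ on $I^d$, then its depth satisfies*
$$L\ge\log_s\min\{N,q/\log q\}-C.$$

*Proof.* By Fubini's theorem we may fix $x_2,\dots,x_d$ so that $\int_I|T_N-\Phi|\le2\varepsilon$. We may assume $k=s^L+1\le N$, since otherwise $L\ge\log_sN$.

The polynomial $T_N^{(k)}$ is a nonzero, nonnegative combination of Chebyshev polynomials, so $\|T_N^{(k)}\|=T_N^{(k)}(1)>0$. Since $T_N$ has integer coefficients, $T_N^{(k)}(1)/k!$ is an integer. Markov's inequality therefore gives $T_N^{(k)}\ge k!/2$ on $[1-1/(2N^2),1]$. By Lemma 3,
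$$4\varepsilon\ge(24W^{2L+2})^{-(s^L+2)}.$$
Thus $q\le CLs^L$. If $s^L\le q$, then $L\le\log_2q$, and so $s^L\ge cq/\log q$. If $s^L>q$, the claim is immediate. ∎

### 2.1 Networks for univariate powers

We next approximate all powers $y^m$, $m\le\nu$, at a depth that only permits degree $O(D)$, where $D$ may be much smaller than $\nu$. The first ingredient finds a grid point close to $y$. It produces arbitrary powers of that point at no extra depth.

**Lemma 4.** *Let $b\ge2$ and $\ell\ge1$ be integers, let $h=b^{-\ell}$, and let $\Lambda\subset\mathbb R$ be finite and nonempty. There is a circuit with $4\ell+1$ levels and size $O(\ell b|\Lambda|)$, with outputs $g$ and $Y^\kappa_\lambda$ for $\kappa\in\{0,1\}$, $\lambda\in\Lambda$, that has the following properties. Put $g_0=g$ and $g_1=1-g$. For every input $y\in[\frac12,1]$:*

*(i) $0\le g\le1$, and $Y^\kappa_\lambda$ lies between $1$ and $2^{-\lambda}$.*

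*(ii) If $g_\kappa\ne0$, there is $y_*\in(0,1]$ such that $|y/y_*-1|\le h$ and $Y^\kappa_\lambda=y_*^\lambda$ for all $\lambda\in\Lambda$.*

*(iii) All constants and gate values are $O(b^\ell+\max_{\lambda\in\Lambda}2^{-\lambda})$.*

*Proof.* Put $\delta=h/8$ and
$$\omega_\alpha(z)=\rho\Big(\frac{2^{-\alpha}-z}{2^{-\alpha}-2^{-\alpha-\delta}}\Big).$$
At $z=2^{-\theta}$, this equals $0$ for $\theta\le\alpha$ and $1$ for $\theta\ge\alpha+\delta$. For each stage $l=1,\dots,\ell$, write $t_a=ab^{-l}$ and define
$$E_{l,\lambda}=1+\sum_{a=1}^{b-1}\big(2^{-\lambda t_a}-2^{-\lambda t_{a-1}}\big)\omega_{t_a-\delta},\qquad \psi_l=1-\sum_{a=1}^{b-1}\big(\omega_{t_a-2\delta}-\omega_{t_a}\big).$$
The function $E_{l,\lambda}$ lies between $1$ and $2^{-\lambda(b-1)b^{-l}}$. The function $\psi_l$ lies in $[0,1]$. It vanishes if $\theta\in[t_a-\delta,t_a]$ for some $1\le a<b$, and it equals $1$ if $\theta$ has distance at least $2\delta$ from all these $t_a$.

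Copy $\kappa$ of the circuit uses the shift $\tau=\kappa h/2$ and computes
$$z_0=2^\tau y,\qquad z_l=z_{l-1}E_{l,-1}(z_{l-1}),\qquad Y^\kappa_\lambda=2^{-\lambda\tau}\prod_{l=1}^\ell E_{l,\lambda}(z_{l-1}).$$
Copy $0$ also computes $g=\prod_l\psi_l(z_{l-1})$. The products are accumulated stage by stage. Each stage takes four levels (affine, ramp, affine, product) and has size $O(b|\Lambda|)$.

Since $\tau+\sum_l(b-1)b^{-l}\le1$, property (i) holds and $0<z_l\le2$. The ramp arguments have coefficients $O(1/\delta)$, which gives (iii).

For (ii), write $z_l=2^{-\theta_l}$. Call stage $l$ *clean* if $\theta_{l-1}$ lies in none of the intervals $(t_a-\delta,t_a)$, $1\le a<b$. In a clean stage, let $a$ count the thresholds among $t_1,\dots,t_{b-1}$ that do not exceed $\theta_{l-1}$. Then
$$E_{l,\lambda}(z_{l-1})=2^{-\lambda t_a}\quad\text{for every }\lambda,\qquad \theta_l=\theta_{l-1}-t_a.$$
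Suppose all stages of a copy are clean. Induction gives $-h/2\le\theta_l\le b^{-l}$. Moreover, $Y^\kappa_\lambda=y_*^\lambda$ for a single number $y_*\le1$, and $y/y_*=2^{-\theta_\ell}$. Hence $|y/y_*-1|\le2^h-1\le h$.

It remains to show that copy $\kappa$ is clean when $g_\kappa\ne0$. For $\kappa=0$, this holds because $\psi_l$ vanishes at an unclean stage.

For $\kappa=1$, we use the following observation about either copy. If $\operatorname{dist}(\theta_0,h\mathbb Z)\ge2\delta$, then by induction all stages are clean, $\theta_l\equiv\theta_0\pmod h$, and all $\psi_l(z_{l-1})=1$. So $g\ne1$ forces $\operatorname{dist}(-\log_2y,h\mathbb Z)<h/4$. After the shift by $h/2$ this distance exceeds $h/4=2\delta$, and copy $1$ is clean. ∎

The second ingredient evaluates a truncated binomial series with far fewer wires than it has terms. Its proof is in the appendix.

**Lemma 5.** *Let $B\ge2$ and $m\ge0$ be integers. Given $v^i$ for $0\le i<B$ and $v^{aB}$ for $0\le a<B^2$, the sum*
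$$S_m(v)=\sum_{0\le j<B^3}\binom mjv^j$$
*is computed with $O(1)$ levels and size $O(B^{5/2})$. The constants used have modulus at most $e^{O(m+B^3)}$.*

**Theorem 4.** *Let $D\ge2$, $\nu\ge1$ and $W\ge\max\{D,\nu\}$ be integers. There is a circuit with at most $\log_sD+C$ levels and size $O(W)$ whose outputs $F_0,\dots,F_\nu$ satisfy*
$$|F_m(y)-y^m|\le2^{m+6}\,W^{-c_0D\log D},\qquad y\in[\tfrac12,1],$$
*where $c_0=1/(32\log s)$.*

*Proof.* Choose
$$\ell=\lceil\tfrac1{16}\log_sD\rceil,\quad K=s^{4\ell},\quad b=\lceil\sqrt W\rceil,\quad B=\lceil D^{1/3}\rceil,\quad R=\lceil(\nu+1)^{1/6}\rceil.$$
Then $K=O(D^{1/4})$, $D\le B^3\le8D$, and $h=b^{-\ell}\le W^{-c_0\log D}$. Let
$$\mathcal M=\{aR^i\le\nu:\ 1\le a<R,\ 0\le i<6\},\qquad\Lambda=\mathcal M\cup\{0,-1,\dots,-K\},$$
so that $|\Lambda|=O(W^{1/4})$. The circuit is built in four steps.

(1) *Localization.* Run the circuit of Lemma 4. In parallel, compute $y^j$ for $j\le K$ by Lemma 2(a). Two more levels give
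$$V^\kappa_j=\sum_{i=0}^j(-1)^{j-i}\binom ji\,y^i\,Y^\kappa_{-i},\qquad0\le j\le K.$$
We always have $|V_j^\kappa|\le3^j$. If $g_\kappa\ne0$, then $V_j^\kappa=v^j$, where $v=y/y_*-1$ and $|v|\le h$.

Thus all powers of $v$ up to $s^{4\ell}$ are available at level $4\ell+3$. Localization has delayed the growth of the degree by only three levels. The size so far is $O(\ell W^{3/4}+K^2)=O(W)$.

(2) *Raising the degree.* Put $t=\max\{4\ell,\lceil\log_sB^3\rceil\}\le\log_sD+C$. For each $\kappa$, apply Lemma 2(b) to the $V^\kappa_j$. This produces the $O(B^2)$ inputs of Lemma 5 at level $t+3$. Carry along $g$ and the $Y_m^\kappa$ for $m\in\mathcal M$. The size of this step is $O(t(B^2+R))=O(W)$.

(3) *Exponents in $\mathcal M$.* Let $S_m^\kappa$ be the output of the circuit of Lemma 5 in copy $\kappa$, and set
$$F_m=g_0Y_m^0S_m^0+g_1Y_m^1S_m^1,\qquad m\in\mathcal M.$$
This takes $O(1)$ levels and size $O(RB^{5/2})=O(W^{1/6}W^{5/6})=O(W)$. If $g_\kappa\ne0$, then $y^m=y_*^m(1+v)^m$, so
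$$|y^m-Y_m^\kappa S_m^\kappa|\le\sum_{j\ge D}\binom mjh^j\le2^mh^D.$$
Since $g_0,g_1\ge0$ and $g_0+g_1=1$, we obtain $|F_m-y^m|\le2^mh^D$.

(4) *All exponents.* By its base-$R$ expansion, every $m\le\nu$ is a sum of at most six elements of $\mathcal M$. Let $F_m$ be the product of the corresponding outputs. This takes $O(1)$ levels and size $O(\nu)$. The error is at most $2^m((1+h^D)^6-1)\le2^{m+6}h^D$. ∎

### 2.2 Networks for Chebyshev expansions in one and several variables

**Theorem 5.** *Let $N\ge2$ and $W\ge N^d$ be integers, let $0<\varepsilon<1$, and let $q$ be as in (1.1). For every $p\in Q_N^d$ there is a network $\Phi$ with $O(W)$ nonzero weights and depth at most $\log_s\min\{N,q/\log q\}+C$ such that $\|p-\Phi\|\le\varepsilon\|p\|$. The hidden layers do not depend on $p$, and the output weights depend linearly on $p$.*

*Proof.* Assume $\|p\|\le1$. Put $n=1+\log(1/\varepsilon)$, so that $n\le q\log W$. For large constants $C_1,C_2$, let
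$$D=\lceil C_1q/\log q\rceil,\qquad\nu=\min\{N,\lceil C_2n\rceil\},\qquad J=\lceil N/n\rceil.$$
If $D>N$, use Lemma 2(a) in each variable and form all tensor products. This represents $p$ exactly with size $O(N^d)$ and depth at most $\log_sN+C$, which suffices. From now on let $D\le N$.

(1) *Local coordinates.* For $0\le j\le J$, put
$$\varphi_j=\frac{j\pi}J,\qquad\xi_j=\cos\varphi_j,\qquad w_j=\frac{\sin\varphi_j}J+\frac1{J^2},\qquad y_j(x)=\frac34+\frac{x-\xi_j}{20w_j}.$$
Define
$$\chi_j=\rho_j-\rho_{j-1},\qquad\rho_j(x)=\rho\Big(\frac{x-\xi_{j+1}}{\xi_j-\xi_{j+1}}\Big)\quad(0\le j<J),\qquad\rho_{-1}=0,\quad\rho_J=1,\tag{2.1}$$
and set $\chi_{-1}=\chi_{J+1}=0$. The $\chi_j$ are nonnegative and sum to $1$. On $I$, the function $\chi_j$ is supported on the grid intervals adjacent to $\xi_j$. By Taylor's formula these have length at most $5w_j$. Hence $y_j(x)\in[\frac12,1]$ whenever $\chi_j(x)\ne0$.

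(2) *Local coefficients.* Write $z=\cos(\alpha+\mathrm i\beta)$ with $\alpha\in[0,\pi]$ and $\beta\in\mathbb R$. We have $|\sin(a+\mathrm ib)|^2=\sin^2a+\sinh^2b$, and concavity gives $\sin\frac{\alpha+\varphi_j}2\ge\frac12\sin\varphi_j$. Therefore
$$|z-\xi_j|=2\Big|\sin\frac{\alpha+\mathrm i\beta+\varphi_j}2\Big|\,\Big|\sin\frac{\alpha+\mathrm i\beta-\varphi_j}2\Big|\ge\frac{|\beta|(\sin\varphi_j+|\beta|)}4.$$
If $|y_j(z)|\le4$, then $|z-\xi_j|\le95w_j$, and so $|\beta|\le380/J$.

Bernstein's growth inequality, applied in each variable, gives $|p(\mathbf z)|\le\exp(N\sum_i|\beta_i|)$. For $\mathbf j\in\{0,\dots,J\}^d$, Cauchy's estimates and $N/J\le n$ now yield
$$p(\mathbf x)=\sum_{\mathbf m\in\{0,\dots,N\}^d}c_{\mathbf j,\mathbf m}\prod_{i=1}^dy_{j_i}(x_i)^{m_i},\qquad|c_{\mathbf j,\mathbf m}|\le e^{380dn}\,4^{-|\mathbf m|},\tag{2.2}$$
where $|\mathbf m|=m_1+\dots+m_d$.

(3) *The network.* For $r=0,1,2$, compute
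$$\zeta_r(x)=\sum_{j\equiv r\ (\mathrm{mod}\ 3)}(\chi_{j-1}+\chi_j+\chi_{j+1})(x)\,y_j(x).$$
This takes $O(1)$ levels and size $O(J)$. If $\chi_j(x)\ne0$, then $\zeta_{j\bmod3}(x)=y_j(x)$. Feed each $\zeta_r$ into the circuit of Theorem 4, carry $x$ along, and recompute the $\chi_j$ at the end. This gives the functions
$$\Psi_{j,m}(x)=\chi_j(x)F_m(\zeta_{j\bmod3}(x))=\chi_j(x)F_m(y_j(x)),\qquad0\le j\le J,\quad0\le m\le\nu.$$
There are $(J+1)(\nu+1)=O(N)$ of them. Set
$$\Phi(\mathbf x)=\sum_{\mathbf j}\ \sum_{\mathbf m\in\{0,\dots,\nu\}^d}c_{\mathbf j,\mathbf m}\prod_{i=1}^d\Psi_{j_i,m_i}(x_i).$$
By Lemma 1, this network has $O(W+N^d)=O(W)$ weights and depth at most $\log_sD+C$.

(4) *The error.* Since $D\ge\sqrt q$, we have $D\log D\ge C_1q/2$. For large $C_1$ this gives
$$\eta:=64W^{-c_0D\log D}\le64e^{-c_0C_1n/2}\le1.$$
By Theorem 4, a product $\prod_iF_{m_i}$ differs on $[\frac12,1]^d$ from the corresponding monomial by at most $2^{|\mathbf m|+d}\eta$. Summing against (2.2) and using the partition of unity, we obtain
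$$\|p-\Phi\|\le Ce^{380dn}(\eta+4^{-\nu}).$$
The last term is absent when $\nu=N$. For large $C_1$ and $C_2$, the bound is at most $e^{-n}<\varepsilon$. ∎

*Proof of Theorem 2.* The lower bound is Theorem 3. For the upper bound, apply Theorem 5 with $W'=\lfloor W/C'\rfloor$, where $C'\ge1$ is its size constant. If $C$ is large, then $W'\ge\max\{N^d,\sqrt W\}$. Replacing $W$ by $W'$ therefore increases $q/\log q$ by a factor of at most $2$. ∎

**Remark 1.** Theorem 3 counts only nodes and uses the mean error. Thus Theorem 2 also holds with a budget of $W$ nodes, and with the error measured in any normalized $L^p$ norm, $1\le p\le\infty$.

## 3 Approximating general smooth functions

Suppose $f$ is holomorphic near $I^d$. Its Chebyshev expansion, truncated at a degree $N\asymp n$, has error at most $e^{-n}/2$. Theorem 5 with $W=N^d$ has $q\asymp n/\log n$. It therefore gives error $e^{-n}$ with $O(n^d)$ weights and depth $L^\circ(n)+O(1)$, where the constants now depend on $f$.

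We next determine the univariate functions for which this depth is necessary. For $f\in C^\infty(I)$, put $M_k=\|f^{(k)}\|/k!$.

**Theorem 6.** *Let $f$ be a Gevrey function: for some $\gamma\ge0$, $M_k\le k^{\gamma k}$ for all large $k$. Fix $a>\gamma+1$. Let $L_n(f)$ be the least depth of a network with at most $n^a$ nonzero weights and uniform error at most $e^{-n}$. For $A>0$, consider the condition*
$$M_k\ge\exp(-Ak\log^2k).\tag{3.1}$$
*The following hold, with constants $C$ independent of $n$.*

*(a) $L_n(f)\le L^\circ(n)+C$ for all large $n$.*

*(b) If, for some $A$, (3.1) holds for infinitely many $k$, then $L_n(f)\ge L^\circ(n)-C$ for infinitely many $n$. If (3.1) holds for all large even $k$, this bound holds for all large $n$.*

*(c) If, for every $A$, (3.1) holds for only finitely many $k$, then $L_n(f)-L^\circ(n)\to-\infty$.*

*Proof.* (a) For $N\ge n$, Jackson's theorem [24, Chapter 4] gives a polynomial $p$ of degree at most $N$ with
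$$\|f-p\|\le\frac{(\pi/2)^n\|f^{(n)}\|}{(N+1)N\cdots(N-n+2)}.$$
For $N=\lceil18n^{\gamma+1}\rceil$ and large $n$, this is at most $(\pi/18)^n\le e^{-n}/2$. Apply Theorem 5 with $W=N$ and $\varepsilon=e^{-n}/(2\|f\|+2)$. Then $q/\log q\asymp n/\log^2n$, and the size is $O(n^{\gamma+1})$.

(b) Let $k_0$ be large and satisfy (3.1). Put $Q=\exp((A+1)\log^2k_0)$. Some $k\in[k_0,2k_0)$ satisfies $M_{k+1}\le QM_k$. Otherwise $M_{2k_0}\ge\exp(k_0\log^2k_0)$, contrary to the Gevrey bound.

Take the first such $k$. Then $M_k\ge M_{k_0}$ and $\|f^{(k+1)}\|\le2k_0Q\|f^{(k)}\|$. Hence $|f^{(k)}|\ge k!\,M_{k_0}/2$ on an interval of length $1/(4k_0Q)$.

Consider a network with at most $k_0^{2a}$ nodes and with $s^L<k_0$. Since $L\le\log_2k_0$, Lemma 3 shows that its uniform error exceeds $\exp(-C_3k_0\log^2k_0)$, where $C_3\ge1$ depends only on $a$ and $A$. Now let
$$C_3k_0\log^2k_0\le n\le2C_3k_0\log^2k_0.$$
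For large $k_0$ we have $n^a\le k_0^{2a}$. Therefore $L_n(f)\ge\log_sk_0\ge L^\circ(n)-C$. As $k_0$ runs through all large even integers, these ranges cover all large $n$.

(c) Fix $A$ and take $k=\lceil4n/(A\log^2n)\rceil$. For large $n$, the Taylor polynomial of degree $k-1$ at $0$ has error at most $M_k\le e^{-n}$. By Lemma 2(a), it is represented with $O(k)$ weights and depth
$$\lceil\log_sk\rceil\le L^\circ(n)-\log_sA+4.$$
Since $A$ is arbitrary, the claim follows. ∎

**Remark 2.** The functions in case (c) are entire of order zero. For every other Gevrey function, the upper bound in (a) cannot be lowered by a quantity tending to infinity.

**Remark 3.** The test functions of [1] are $f_1(x)=e^{-x^2}$ and $f_2(x)=e^{-1/x^2}$, with $f_2(0)=0$.

The first is entire and has $M_k\ge1/(k/2)!$ for even $k$. For the second, Cauchy's estimate on the disc $|z-x|\le|x|/2$ gives
$$M_k\le\sup_{x\ne0}\,(2/|x|)^ke^{-2/(9x^2)}\le(Ck)^{k/2}.$$
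All derivatives of $f_2$ vanish at $0$, so Taylor's formula gives $M_k\ge f_2(1)=1/e$. Thus, for both functions and every $a>3/2$,
$$L_n(f_i)=\log_sn-2\log_s\log n+O(1).$$

**Remark 4.** For nonanalytic functions the saving can be a fixed fraction of the depth. For $\beta>1$, the function $\sum_j\exp(-j^{1/\beta})T_j$ needs polynomial degree $N\asymp n^\beta$ for error $e^{-n}$. Exact representation of such a polynomial takes $\beta\log_sn-O(1)$ layers. Theorem 5 uses $L^\circ(n)+O(1)$ layers, still with $O(N)$ weights.

## 4 Numerical stability

ChebNets were introduced for their stability, and the construction above relies on cancellation. We now show that for analytic functions the cancellation can be made harmless.

A *$u$-perturbation* of a network multiplies each weight by its own factor in $[1-u,1+u]$. This model covers floating-point evaluation without underflow or overflow. With $W$ weights and unit roundoff $u_0\ll1/W$, the computed value at each input is the exact value of an $O(Wu_0)$-perturbation [25, Chapter 3].

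For a circuit on a given input domain, let $Z_l\ge2$ be the least number that bounds the size of level $l$ and the moduli of its constants and gate values. We call $H=\sum_{l\ge0}\log Z_l$ the *height* of the circuit.

**Lemma 6.** *In the network of Lemma 1, the hidden nodes have modulus at most $e^{CH}$. If $e^{CH}u\le1$, a $u$-perturbation changes each of them by at most $e^{CH}u$.*

*Proof.* The node values of layer $l$, its weights and their number are bounded by $(Z_{l-1}Z_l)^C$. Let $e_l$ be the largest change in layer $l$, so $e_0=0$. Put $Z_{-1}=2$. While $e_{l-1}\le1$ and $u\le1$, the mean value theorem gives
$$e_l+u\le(Z_{l-2}Z_{l-1}Z_l)^{C}(e_{l-1}+u).$$
Induction on $l$ proves the claim, after enlarging $C$. ∎

**Lemma 7.** *If $W=\nu\ge D$, the circuit of Theorem 4 has height $O(\nu)$ on $[\frac12,1]$.*

*Proof.* Step (1) has $O(\ell)$ levels. By Lemma 4(iii), each has $\log Z_l=O(\ell\log\nu+K)$. Together they contribute $O(\log^3\nu+\nu^{1/4}\log\nu)$.

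In step (2), a gate of exponent $j$ has modulus at most $3^j$, even where $g_\kappa=0$. The exponents at level $l$ are at most $s^{l-3}$. This step therefore contributes $O(D+\log^2\nu)$.

Steps (3) and (4) have $O(1)$ levels. Their inputs and constants are at most $e^{O(\nu)}$, so they contribute $O(\nu)$. ∎

**Theorem 7.** *Let $f$ be real on $I$, and holomorphic with $|f|\le1$ on the complex $r$-neighborhood of $I$. There is $C=C(s,r)$ such that, for every integer $n\ge C$, some network $\Phi$ has the following properties.*

*(i) It has at most $Cn$ nonzero weights and depth at most $L^\circ(n)+C$.*

*(ii) $\|f-\Phi\|\le e^{-n}$.*

*(iii) Every $u$-perturbation $\tilde\Phi$ with $u\le e^{-n}$ satisfies $\|\tilde\Phi-\Phi\|\le n^Cu$.*

*Proof.* We compute each dyadic range of powers in a separate block. The amplification within a block is then offset by the decay of its Taylor coefficients. Let $\Gamma\ge4$ be a constant depending only on $s$, fixed in step (3).

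(1) *Local expansions.* Define $\chi_j$ by (2.1) on the uniform grid $\xi_j=1-jw$, where $w=2/J$ and $J$ is a constant with $8w(\Gamma+1)<r$. Put
$$\hat y_j(x)=\frac34+(\chi_{j-1}+\chi_j+\chi_{j+1})(x)\,\frac{x-\xi_j}{8w}.$$
Then $\hat y_j(x)\in[\frac12,1]$ for all $x\in I$. Apply Cauchy's estimate to $f(\xi_j+8w(y-\frac34))$ on $|y|\le\Gamma$. This gives
$$f(x)=\sum_{j=0}^J\sum_{m\ge0}c_{j,m}\,\chi_j(x)\,\hat y_j(x)^m,\qquad|c_{j,m}|\le\Gamma^{-m}.$$

(2) *The blocks.* Let $\nu_*$ be the least power of two with $\nu_*\ge2n/\log\Gamma$. Choose $D=O(n/\log^2n)$ with $c_0D\log^2D\ge2n$.

For each $j$ and each $\nu=2,4,\dots,\nu_*$, build a separate block with input $x$. It outputs $\chi_jF_m(\hat y_j)$ for $\nu/2<m\le\nu$, and also for $m=0,1$ when $\nu=2$. If $\nu\le D$, the $F_m$ are the exact powers from Lemma 2(a). If $\nu>D$, they come from Theorem 4 with $W=\nu$. Give all blocks the same depth by first carrying $x$ through the required number of levels. The output layer sums the outputs of the blocks with coefficients $c_{j,m}$.

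Each block has size $O(\nu+\log n)$ and depth at most $\log_sD+C$, which proves (i). For large $n$, (ii) follows from
$$\|f-\Phi\|\le\Gamma^{-\nu_*}+64e^{-2n}\sum_{m\ge0}(2/\Gamma)^m\le129e^{-2n}.$$

(3) *Perturbations.* The power circuit of a block has height $O(\nu)$, by Lemma 7 or directly in the exact case. The levels that carry $x$ add $O(\log n)$. The bounded number of levels that compute $\chi_j$ and $\hat y_j$ add a constant depending on $\Gamma$ and $r$. The factor in Lemma 6 is therefore at most $e^{C_4\nu}n^C$, where $C_4\ge1$ depends only on $s$.

Fix $\log\Gamma=8C_4$. Then $C_4\nu_*\le n/2$, so Lemma 6 applies to every block when $u\le e^{-n}$ and $n$ is large. The exponent $m$ belongs to a block with $\nu\le2m+2$. Including the perturbation of the output weights, we obtain
$$\|\tilde\Phi-\Phi\|\le Cn^Cu\sum_{m\ge0}\Gamma^{-m}e^{C_4(2m+2)}.$$
The series converges, which proves (iii). ∎

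**Remark 5.** For accuracy $\varepsilon=e^{-n}$, a working precision of $\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ bits therefore suffices.

## 5 Conclusion

We have determined, up to an additive constant, the depth that RePU networks need for Chebyshev expansions. The result covers every accuracy and every budget from the order of a ChebNet upward. For spectral accuracy in one variable, the ChebNet depth is optimal to leading order, and the possible saving is exactly $2\log_s\log n+O(1)$ layers. This saving is compatible with linear size and polynomial amplification of rounding errors.

The additive constants in our construction are large, so the saving is asymptotic and we make no claim about performance at small degrees. We have not treated budgets below the order $N^d$, and we have proved stability only for univariate analytic functions.

## Appendix A. Evaluation of truncated binomial series

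*Proof of Lemma 5.* For $0\le i<B$ and $0\le a<B^2$, the product formula for binomial coefficients gives $\binom m{aB+i}=\alpha_aP_i(a)$, where
$$\alpha_a=\binom m{aB}\prod_{t=1}^{B-1}\frac1{aB+t},\qquad P_i(a)=\prod_{t=0}^{i-1}(m-aB-t)\prod_{t=i+1}^{B-1}(aB+t).$$
Each $P_i$ is a polynomial of degree $B-1$ in $a$. By Newton's formula,
$$P_i(a)=\sum_{k=0}^{B-1}\gamma_{ik}\,a(a-1)\cdots(a-k+1),\qquad\gamma_{ik}=\frac{\Delta_1^kP_i(0)}{k!}.$$
Hence
$$S_m(v)=\sum_{i=0}^{B-1}v^i\sum_{k=0}^{B-1}\gamma_{ik}X_k,\qquad X_k=\sum_{a=k}^{B^2-1}\frac{a!\,\alpha_av^{aB}}{(a-k)!}.$$
This passage from falling factorials to a convolution is classical [22].

The vector $(X_k)$ is the product of a $B\times B^2$ Toeplitz matrix with the vector $(a!\,\alpha_av^{aB})_a$. Embed this matrix in a circulant of order $r^4$, where $r=\lceil(2B^2)^{1/4}\rceil$, padding with zeros. The discrete Fourier transform diagonalizes the circulant, and its eigenvalues have modulus at most $\sum_k1/k!=e$.

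By the Cooley–Tukey factorization [23], the Fourier matrix of order $r^4$ is a product of four matrices with $r$ nonzero entries per row, all of modulus $1$. The same holds for its inverse, up to the factor $r^{-4}$. Representing complex numbers by pairs of reals, we compute all $X_k$ with $O(1)$ affine levels and size $O(r^5)=O(B^{5/2})$. The remaining sums and products take three levels and size $O(B^2)$.

Finally, $|\alpha_a|\le2^m$, $a!\le B^{2B^2}$ and $|\gamma_{ik}|\le(2m+2B^2)^B$. All of these are at most $e^{O(m+B^3)}$. ∎
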